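# Polylogarithmic Test Sets for Optimizing Developers with Time Travel

Claude

*Autonomous unpublished manuscript*

*Towards a Converse to Fano's Inequality for Loss Minimization*

## Abstract

A test set that serves $T$ adaptive steps of machine learning (ML) development must in general hold about $\sqrt T$ examples. The overfitting meter of Hubis, Wu and Zhang has a feature that this bound ignores: development can be reverted to an earlier checkpoint, which they call *time travel*.

We show that time travel shrinks the test set exponentially for any developer who is good at minimizing loss. Suppose that, on every distribution in a convex family, feedback of tolerance $\epsilon$ leads her to a model within $\alpha$ of the best in her class. For $T\ge\ln(1/\epsilon)$, we prove that $O(\epsilon^{-2}\log^2T)$ examples suffice to release a model within $O(\alpha\log T+\epsilon)$ of the best. The bound does not depend on the data dimension or the model class, and it does not need uniform convergence. Without time travel, the same task can require $\tilde\Omega(\sqrt T)$ examples.

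The proof rests on a general theorem. For loss minimization over a finite class $\mathcal H$ and a convex family of distributions, Fano's method is tight up to factors of order $\log\log|\mathcal H|$ in sample size and accuracy, plus the cost of estimating a single loss.

## 1 Introduction

Every signal computed from a test set tells the developer something about that set. Hubis, Wu and Zhang [1] control this leakage by counting the histories that a development session can take. Their regular meter needs a test set that grows linearly in the number $T$ of steps. The best general mechanism now needs $\tilde O(\sqrt T/\epsilon+1/\epsilon^2)$ examples [4], which nearly matches the lower bounds [5, 6].

**(Motivating Example)** Consider an automated pipeline that submits candidates, reads a signal for each, and finally releases one model. It differs from the attackers of [5, 6] in two ways. It can be restored to any checkpoint, and it is built to finish with a good model whenever its feedback is accurate. We ask:

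> *(Q) How large must the test set be for such a developer to release a good model?*

**(Scope)** We use the model of [1], in which the developer is a deterministic function of the current checkpoint and the latest signal. Restoring a checkpoint therefore restores her entire state. We let the meter revert as often as it likes, and we count only examples.

**Technical Challenges and Contributions.** The developer can release exponentially many models, and their empirical losses need not converge uniformly. Neither a union bound nor empirical risk minimization gives a small test set.

**C1.** We prove a converse to Fano's inequality (Theorem 1). It bounds sample complexity by a ratio of mutual informations that involves only *one* example.

**C2.** We show that an optimizing developer forces this ratio to be $O(\epsilon^{-2}\log T)$ (Theorem 2). This answers (Q): for every $r$, about $T^{1/r}/\epsilon^2$ examples give excess loss $r\alpha+\epsilon$, up to a factor $r$ and logarithms in the sample size (Theorem 3). When the best model wins by a margin, it is recovered exactly (Theorem 4).

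**C3.** We show that time travel is necessary, and that our polylogarithmic bound is optimal up to logarithmic factors (Theorems 5 and 6).

**Relationship with Previous Work.** Time travel comes from [1], where the developer takes back a fixed number of steps. The bound for the regular meter there remains linear in the number of steps that she keeps. The best previous bound that we know for (Q) is to run her against the mechanism of [4].

The proof of Theorem 2 adapts weighted majority and lazy query answering [12–14]. It is close to Feldman's use of multiplicative weights and KL radius for statistical queries [15]. Theorem 1 uses the pinning lemma [17, 18] and a standard bound on excess risk by mutual information [19, 20]. The step that we believe is new is a recursion. It replaces the unknown distribution by its conditional mean given the current model, and then solves the problem again for that mean.

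**Limitations.** We certify the released model, whereas [4] certifies every signal. The developer must be near-optimal on a whole convex family, not only on the true distribution. Her excess loss is multiplied by $r$, and we do not know whether this is necessary. Our meter uses exponentially many reverts and is not computationally efficient.

## 2 Preliminaries

### 2.1 Models and Losses

Examples lie in a finite set $\mathcal Z$, whose size never enters our bounds. A model $H$ has a loss $l(H,z)\in[0,1]$ on each example, and $l(H,P)$ is its mean under a distribution $P$. For a finite class $\mathcal H$, write
$$\operatorname{opt}(P)=\min_{H\in\mathcal H}l(H,P),\qquad \operatorname{exc}(H,P)=l(H,P)-\operatorname{opt}(P).$$

The test set $D_{test}$ is drawn i.i.d. from an unknown $P$ in a known family $\mathcal P$. The family is *convex* if it is closed under finite mixtures. Examples are all distributions on $\mathcal Z$, all distributions with a given feature marginal, and all blends of a given list of scenarios.

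A *prior* is a finitely supported law for a random $P\in\mathcal P$. Throughout, $Z$ denotes one fresh example from $P$. Entropy $\operatorname{Ent}$, mutual information $I$ and divergence $\mathrm{KL}$ are in nats. We assume $T,m\ge2$.

### 2.2 Signals and Developers

**Definition 1.** A *signal rule* assigns to each submission $F$ and distribution $P$ an interval of integers $J(F,P)\subseteq[m]$, the *valid* signals. It has *cost* $k\ge1$ on $\mathcal P$ if each $F$ has a map $g_F:\mathcal Z^k\to[m]$ with
$$\Pr_{D\sim P^k}\big[g_F(D)\in J(F,P)\big]\ge 3/4\quad\text{for all }P\in\mathcal P .$$

**Example 1 (Overfitting Signals).** In [1], signal $i$ stands for a range $[\underline r_i,\bar r_i]$. With the validation set fixed, call $i$ valid if $|l(F,D_{val})-l(F,P)|$ is within $\epsilon$ of that range. By Chebyshev's inequality, this rule has cost $\lceil\epsilon^{-2}\rceil$.

**Example 2 (Loss Signals).** Let $m=\lceil1/\epsilon\rceil$, and call $i$ valid if $|i/m-l(F,P)|\le2\epsilon$. Rounding the empirical loss shows that the cost is again $\lceil\epsilon^{-2}\rceil$. These signals answer statistical queries [11] with tolerance $2\epsilon$.

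As in [16], the definition also covers metrics that are not averages, provided each can be estimated from $k$ examples.

**Definition 2.** A *developer* is a complete $m$-ary tree of depth $T$. Each internal node carries a submission, and each leaf carries a *released model* from $\mathcal H$. A *history* is a root-to-leaf path. It is *valid for* $P$ if all its signals are.

Since each $J(F,P)$ is nonempty, every $P\in\mathcal P$ has a valid history.

**(Baselines)** For loss signals, a valid history can be produced with constant probability from $O(T\epsilon^{-2}\ln m)$ examples [1], or from $\tilde O(\sqrt T/\epsilon+\epsilon^{-2})$ examples [4].

## 3 Meter Design

### 3.1 Optimizing Developers

**Definition 3.** A developer is *$\alpha$-optimizing on* $\mathcal P$ if, for every $P\in\mathcal P$, every history valid for $P$ releases a model $H$ with $\operatorname{exc}(H,P)\le\alpha$.

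Her submissions are unrestricted. One may take $\mathcal H$ to be her own set of leaves. The definition then says that accurate feedback leads her to nearly the best model she could have released.

**Example 3.** For Lipschitz convex losses in dimension $d$, gradient descent through statistical queries is an optimizing developer with $T=\mathrm{poly}(d/\alpha)$ [23]. Empirical risk minimization can need $\Omega(d)$ examples for this problem [24], so Definition 3 does not imply uniform convergence. Stochastic gradient descent already avoids that cost in this example. Our results need no convexity or smoothness of the loss.

### 3.2 Interaction with Time Travel

A meter *without time travel* sees the submissions one at a time and returns a signal for each. The outcome is the model that the developer then releases.

The *time-travel meter* works in three phases.

1. It reverts repeatedly and tries every signal, which reveals the set $\mathcal L$ of models that she can release.
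2. Among all randomized rules from $\mathcal Z^n$ to $\mathcal L$, it computes one that minimizes the worst expected excess loss over $\mathcal P$.
3. It applies this rule to $D_{test}$, where $|D_{test}|=n$, and restores the checkpoint of the chosen model.

It remains to show that this minimax value is small when $n$ is small.

## 4 Bounding the Test Set Size

### 4.1 Recap: Fano's Method

Let $N(\alpha)$ be the least $n\ge1$ for which some randomized rule from $\mathcal Z^n$ to $\mathcal H$ has expected excess loss at most $\alpha$ on every $P\in\mathcal P$. Fano's method bounds $N(\alpha)$ from below. It compares the information that a good model must carry with the information in one example.

**Definition 4.** The *information ratio* $\Gamma(\alpha)$ is the least $\Gamma\ge1$ with the following property. For every prior there is a random $H\in\mathcal H$, jointly distributed with $P$, such that
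$$\mathbb E\operatorname{exc}(H,P)\le\alpha\qquad\text{and}\qquad I(H;P)\le\Gamma\cdot I(P;Z)+1 .$$

For each prior, the smallest feasible $I(H;P)$ is attained by compactness. Hence a least $\Gamma$ exists whenever some finite value works. Otherwise we set $\Gamma(\alpha)=\infty$.

### 4.2 A Converse

**Theorem 1 (Converse to Fano's Inequality).** *Let $\mathcal P$ be convex. Then $N(\alpha)\ge\Gamma(\alpha)$. Conversely, suppose that $\Gamma(\alpha)$ is finite. Let $r\ge1$ be an integer, let $\gamma>0$, and let $\rho\ge2$ satisfy $\rho^r\ge\ln|\mathcal H|$. Then*
$$N\big((r-1)\alpha+\gamma\big)\le(r-1)\lceil\rho\,\Gamma(\alpha)\rceil+\lceil\rho/\gamma^2\rceil .$$

One can take $\rho=2$ and $r$ about $\log_2\ln|\mathcal H|$.

The proof is in Appendix A.2, and the idea is as follows. Suppose that a good model $H$ carries $R$ nats about $P$. After at most $b$ examples, it says only $R/b$ nats about the next one. Let $\bar P$ be the mean of $P$ given $H$ and those examples. By convexity, $\bar P$ is itself an instance of the problem, so it has a good model $H'$ that carries about $\Gamma R/b$ nats. Loss is linear in the distribution, so on average $H'$ is within $\alpha$ of $H$ on $P$ as well. Each batch of $2\Gamma$ examples thus halves the missing information.

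### 4.3 Compressing the Development History

**Theorem 2 (History Compression).** *Fix a developer, a signal rule of cost $k$ on an arbitrary family $\mathcal P$, and a prior. There are a history $\pi_0$ and, for each $P$ in the support, a history $\pi(P)$ valid for $P$, such that*
$$\operatorname{Ent}(\pi(P))\le 8k\ln(4T)\,I(P;Z)+1,\qquad \Pr[\pi(P)\ne\pi_0]\le 8k\,I(P;Z).$$
*In particular, if the developer is $\alpha$-optimizing, then $\Gamma(\alpha)\le8k\ln(4T)$.*

The proof, in Appendix A.3, predicts each signal by a weighted median and records only the wrong predictions.

### 4.4 Time-Travel Meter

**Theorem 3 (Time-Travel Meter).** *Let the developer be $\alpha$-optimizing on a convex family $\mathcal P$, with signals of cost $k$. Fix an integer $r\ge1$ and $\gamma>0$, and set $\rho=\max\{2,(T\ln m)^{1/r}\}$. If*
$$|D_{test}|\ \ge\ (r-1)\lceil 8k\rho\ln(4T)\rceil+\lceil\rho/\gamma^2\rceil,$$
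*then for every $P\in\mathcal P$ the time-travel meter releases a model of expected excess loss at most $r\alpha+\gamma$.*

The proof is in Appendix A.4.

**(Comparison to Baseline)** For loss signals, with $\gamma=\epsilon$ and $T\ge\ln(1/\epsilon)$, the bounds are as follows. The baselines hold with constant probability and ours in expectation.

| Method | Test set size | Excess loss |
|---|---|---|
| Regular meter [1] | $\tilde O(T/\epsilon^2)$ | $\alpha$ |
| Gribelyuk et al. [4] | $\tilde O(\sqrt T/\epsilon+1/\epsilon^2)$ | $\alpha$ |
| Theorem 3, constant $r$ | $\tilde O(T^{1/r}/\epsilon^2)$ | $r\alpha+\epsilon$ |
| Theorem 3, $r=\lceil\log_2(T\ln m)\rceil$ | $O(\epsilon^{-2}\log^2T)$ | $O(\alpha\log T)+\epsilon$ |

By Example 2, the last row can also be read without any reference to meters.

**Corollary 1 (Statistical Queries).** *Let $\mathcal P$ be convex. Suppose that a deterministic algorithm makes $T$ statistical queries of tolerance $\tau\le1$ and always returns $H\in\mathcal H$ with excess loss at most $\alpha$. With $L=\ln(T\ln(3/\tau))$,*
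$$N\big(O(L\alpha)+\tau\big)=O\big(\tau^{-2}L\ln T\big).$$

Thus, for loss minimization, the tolerance of a statistical query algorithm controls the sample complexity. The number of queries enters only through logarithms.

## 5 Optimizations

The proofs for this section are in Appendix A.5.

### 5.1 Exact Recovery

The factor $r$ in the loss disappears when the distribution determines the released model.

**Theorem 4 (Exact Recovery).** *Let $\mathcal P=\bigcup_H\mathcal P_H$, where each $\mathcal P_H$ is convex and the union need not be. Let the signals have cost $k$ on $\mathcal P$. Suppose that every history valid for some $P\in\mathcal P_H$ releases $H$. Then a meter with time travel recovers $H$ with probability at least $0.9$, for every $P\in\mathcal P_H$, from*
$$\lceil\log_2(T\ln m)\rceil\cdot\lceil16k\ln(4T)\rceil+240k$$
*examples.*

For a developer who is $\alpha$-optimizing on a convex family, take $\mathcal P_H$ to be the members on which $H$ beats every other model by more than $\alpha$. The best model is then recovered exactly under this margin. Taking singletons shows that any family identified by $T$ adaptive signals can be identified from this many examples.

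### 5.2 Known Prior

With a prior, no reverts are needed.

**Corollary 2.** *In the setting of Theorem 3, fix the developer and draw $P$ from a prior known to the meter. Suppose the meter returns, in one pass, signals valid for the posterior mean $\mathbb E[P\mid D_{test}]$. Then the expected excess loss, averaged over the prior, is at most $(r+1)\alpha+\gamma$.*

### 5.3 High Confidence

**Corollary 3.** *Let $n$ be the size in Theorem 3, let $0<\delta<1$, and set $u=\lceil\log_2(2/\delta)\rceil$. With $un+\lceil\ln(4u/\delta)/(2\gamma^2)\rceil$ examples, the following holds with probability at least $1-\delta$. The meter releases a model of excess loss at most $2r\alpha+4\gamma$ and reports its true loss to within $\gamma$.*

## 6 Lower Bounds

### 6.1 Meters without Time Travel

**Theorem 5.** *Use loss signals with $\epsilon\le1/10$. For every $n$ there are $T=O(n^2\epsilon^{-1}\log(n/\epsilon))$ and a random pair, consisting of a $T$-step developer and a distribution $P$, with two properties.*

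1. *The developer is always $5\epsilon$-optimizing on the family of all distributions.*
2. *Every meter without time travel that holds $n$ examples from $P$ has expected excess loss at least $0.4$, even if it knows the law of the pair.*

**(Comparison to Theorem 3)** Take $\epsilon=1/\ln^2n$. Without time travel, $\tilde\Omega(\sqrt T)$ examples are needed to get the excess loss below $0.4$. With it, $\mathrm{polylog}(T)$ examples give excess loss $o(1)$ for every $5\epsilon$-optimizing developer. As in [5, 6], the hard developer is correlated with $P$, so Corollary 2 does not apply to her.

### 6.2 Meters with Time Travel

**Theorem 6.** *Use loss signals with $\epsilon\le1/10$. There is a non-adaptive developer, $4\epsilon$-optimizing on all distributions, for whom expected excess loss $v\le1/20$ requires at least $(0.9\ln T-\ln2)/(400v^2)$ examples. For a suitable family, the task of Theorem 4 requires at least $(0.9\ln T-\ln2)/(100\epsilon^2)$ examples.*

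For $T\ge\ln(1/\epsilon)$, the last row of the table is therefore optimal up to $\mathrm{polylog}(T)$ at its own accuracy. Theorem 4 is optimal up to $O(\log T)$. Both lower bounds are proved in Appendix A.6.

## 7 Related Work

**Adaptive Analysis.** Differential privacy gave the first bounds of order $\sqrt T$ [2, 3], and Gribelyuk et al. [4] obtained a nearly optimal dependence on $\epsilon$. Logarithmic dependence on $T$ is known for small domains [3, 4], for distributions that are dense in a known reference [8], and for leaderboards that report only improvements [7]. We restrict neither the domain nor the density, and a signal may be requested at every step.

Elder [9] and Nissim, Stemmer and Tsfadia [10] remove the analyst's extra knowledge of the distribution. They still ask that every answer be accurate. Corollary 2 lies in Elder's Bayesian setting but asks only for a good final model.

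**Information-Theoretic Bounds.** Yang and Barron [21] match Fano's bound for density estimation under conditions on metric entropy. Upper bounds through mutual information [19, 20] correspond to the case $r=1$ of Theorem 1, where the cost is linear in $\ln|\mathcal H|$. In general learning problems, learnability does not imply uniform convergence [22], so VC theory cannot replace Theorem 1.

## 8 Conclusion

For a developer who minimizes loss over a convex family, time travel reduces the cost of adaptivity from polynomial to polylogarithmic. Two questions remain open. Can the excess loss be kept at $O(\alpha)$ with a polylogarithmic test set? Can a meter achieve our bound with polynomially many reverts?

## References

[1] F. A. Hubis, W. Wu, C. Zhang. Quantitative overfitting management for human-in-the-loop ML application development with ease.ml/meter. arXiv:1906.00299, 2019.

[2] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.

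[3] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC 2016.

[4] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

[5] M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS 2014.

[6] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015.

[7] A. Blum, M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. ICML 2015.

[8] J. S. Huh. Efficient adaptive data analysis over dense data distributions. arXiv:2602.07732, 2026.

[9] S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.

[10] K. Nissim, U. Stemmer, E. Tsfadia. Adaptive data analysis in a balanced adversarial model. arXiv:2305.15452, 2023.

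[11] M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.

[12] N. Littlestone, M. Warmuth. The weighted majority algorithm. Information and Computation, 1994.

[13] A. Roth, T. Roughgarden. Interactive privacy via the median mechanism. STOC 2010.

[14] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.

[15] V. Feldman. A general characterization of the statistical query complexity. COLT 2017.

[16] V. Feldman, T. Steinke. Generalization for adaptively-chosen estimators via stable median. COLT 2017.

[17] A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.

[18] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[19] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.

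[20] A. Xu, M. Raginsky. Minimum excess risk in Bayesian learning. IEEE Transactions on Information Theory, 2022.

[21] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. Annals of Statistics, 1999.

[22] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. JMLR, 2010.

[23] V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. SODA 2017.

[24] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NIPS 2016.

## A Theoretical Results

### A.1 Basic Tools

**Lemma 1 (Minimax).** *Let $\mathcal L$ be finite and let $c:\mathcal L\times\mathcal P\to[0,1]$ be a cost. Suppose that, for every prior, some randomized rule from $\mathcal Z^n$ to $\mathcal L$ has expected cost at most $v$. Then one such rule has expected cost at most $v$ on every $P\in\mathcal P$.*

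*Proof.* The randomized rules form a compact set. Those with expected cost at most $v$ on a given $P$ form a closed subset. By von Neumann's minimax theorem, any finitely many of these subsets intersect. By compactness, all of them do. ∎

Fix a prior. Given $P$, let $Z,Z_1,Z_2,\dots$ be i.i.d. from $P$, and write $S_n=(Z_1,\dots,Z_n)$. Call a random model *$n$-adapted* if it is a function of $P$, $S_n$ and independent coins. Such models may depend on $P$, and they appear only in the analysis.

**Lemma 2 (Pinning).** *Let $H$ be $n$-adapted and let $b\ge1$ be an integer. There is a deterministic $n'$ with $n\le n'<n+b$ such that, for $S=S_{n'}$ and $\bar P=\mathbb E[P\mid H,S]$,*
$$I(\bar P;Z\mid S)\le I(H;Z\mid S)\le I(H;P\mid S_n)/b .$$
*Moreover, $Z$ has law $\bar P$ given $(\bar P,S)$.*

*Proof.* Given $(P,S_n)$, the model $H$ is independent of the later examples. By the chain rule and data processing,
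$$\sum_{i=n}^{n+b-1}I(H;Z_{i+1}\mid S_i)=I(H;Z_{n+1},\dots,Z_{n+b}\mid S_n)\le I(H;P\mid S_n).$$
Let $n'$ index the smallest term. The triples $(H,S_{n'},Z_{n'+1})$ and $(H,S_{n'},Z)$ have the same law, which gives the second inequality.

Given $(P,H,S)$, the example $Z$ has law $P$. Hence it has law $\bar P$ given $(H,S)$. Since $\bar P$ is a function of $(H,S)$, the first inequality and the last claim follow. ∎

### A.2 Proof of Theorem 1

*Proof.* For the lower bound, let $H$ be the output of a rule that attains excess loss $\alpha$ from $n$ examples. The examples are i.i.d. given $P$, so under any prior
$$I(H;P)\le I(S_n;P)\le n\,I(P;Z).$$
Thus $\Gamma(\alpha)\le n$.

For the upper bound, write $\Gamma=\Gamma(\alpha)$, $b=\lceil\rho\Gamma\rceil$ and $b'=\lceil\rho/\gamma^2\rceil$. By Lemma 1, it suffices to find a rule for a fixed prior. We proceed in two phases.

**I. Reduce the information.** For $0\le j\le r-1$, we construct an integer $n_j\le jb$ and an $n_j$-adapted model $H_j$ such that
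$$\mathbb E\operatorname{exc}(H_j,P)\le j\alpha,\qquad R_j:=I(H_j;P\mid S_{n_j})\le\rho^{-j}\ln|\mathcal H|+2. \tag{1}$$
For $j=0$, take $n_0=0$ and let $H_0$ be a best model for $P$.

Given $H_j$, apply Lemma 2 with $b$. This yields $n_{j+1}$, the sample $S=S_{n_{j+1}}$, and $\bar P=\mathbb E[P\mid H_j,S]$. By convexity, $\bar P\in\mathcal P$. For each value $s$ of $S$, the law of $\bar P$ given $S=s$ is therefore a prior, and $Z$ is an example from $\bar P$.

Apply Definition 4 to each of these priors. It gives a conditional law $\kappa_s(\cdot\mid\bar P)$ on $\mathcal H$. Draw $H_{j+1}$ from $\kappa_S(\cdot\mid\bar P)$ with fresh coins. This model is $n_{j+1}$-adapted. Averaging over $s$ gives
$$\mathbb E\,l(H_{j+1},\bar P)\le\mathbb E\operatorname{opt}(\bar P)+\alpha,\qquad I(H_{j+1};\bar P\mid S)\le\Gamma\,I(\bar P;Z\mid S)+1 . \tag{2}$$

Given $(H_j,S)$, the model $H_{j+1}$ is independent of $P$. Hence $\mathbb E[P\mid H_j,H_{j+1},S]=\bar P$. Since the loss is linear in the distribution, (2) gives
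$$\mathbb E\,l(H_{j+1},P)=\mathbb E\,l(H_{j+1},\bar P)\le\mathbb E\,l(H_j,\bar P)+\alpha=\mathbb E\,l(H_j,P)+\alpha .$$
This proves the first part of (1) for $j+1$.

Given $S$, the sequence $P\to\bar P\to H_{j+1}$ is a Markov chain. By (2) and Lemma 2,
$$R_{j+1}\le I(H_{j+1};\bar P\mid S)\le\frac{\Gamma R_j}{b}+1\le\frac{R_j}{\rho}+1 .$$
As $2/\rho+1\le2$, this proves the second part.

**II. Sample from the posterior.** Let $H=H_{r-1}$. By (1) and the choice of $\rho$, we have $R_{r-1}\le\rho+2\le2\rho$. Apply Lemma 2 with $b'$. It gives a sample $S$ of at most $(r-1)b+b'$ examples with
$$I(H;Z\mid S)\le2\rho/b'\le2\gamma^2 .$$

The rule outputs a model $\tilde H$ drawn with fresh coins from the conditional law of $H$ given $S$. This uses only $S$ and the prior.

The divergence of the law of $(H,Z,S)$ from that of $(\tilde H,Z,S)$ equals $I(H;Z\mid S)$. By Pinsker's inequality, their total variation distance is at most $\gamma$. Therefore
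$$\mathbb E\,l(\tilde H,P)=\mathbb E\,l(\tilde H,Z)\le\mathbb E\,l(H,Z)+\gamma=\mathbb E\,l(H,P)+\gamma .$$
By (1), the expected excess loss is at most $(r-1)\alpha+\gamma$. ∎

### A.3 Proof of Theorem 2

*Proof.* Let $Q=\mathbb EP$, so that $\mathbb E\,\mathrm{KL}(P\|Q)=I(P;Z)$.

**I. Build a valid history.** Fix $P$ in the support. We walk down the tree while maintaining a distribution $W$ on $\mathcal Z^k$, initially $Q^k$.

At a node with submission $F$, let $i$ be the smallest signal with $W(g_F\le i)\ge1/2$. Then also $W(g_F\ge i)\ge1/2$. If $i\in J(F,P)$, move to child $i$.

Otherwise make a *correction*. Since $J(F,P)$ is an interval, $i$ lies below it or above it. Set $E=\{g_F\le i\}$ in the first case and $E=\{g_F\ge i\}$ in the second. Multiply $W$ by $1/3$ on $E$, renormalize, and try the same node again.

At a correction, $W(E)\ge1/2$. Every sample in $E$ produces an invalid signal, so $P^k(E)\le1/4$. The correction therefore changes $\mathrm{KL}(P^k\|W)$ by
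$$P^k(E)\ln3+\ln\big(1-\tfrac23W(E)\big)\le\tfrac14\ln3+\ln\tfrac23<-\tfrac18 .$$
This divergence starts at the finite value $k\,\mathrm{KL}(P\|Q)$ and is never negative. The walk thus ends with a valid history $\pi(P)$ after $M\le8k\,\mathrm{KL}(P\|Q)$ corrections. In particular,
$$\mathbb EM\le8k\,I(P;Z).$$

**II. Encode the history.** Record the step number and direction of each correction. This gives a word of length $M$ over an alphabet of size $2T$. The walk can be replayed from the word and $Q$, without knowing $P$.

Give each word of length $j$ the weight $\frac12(4T)^{-j}$. These weights sum to one. By Gibbs' inequality,
$$\operatorname{Ent}(\pi(P))\le\ln2+\ln(4T)\,\mathbb EM .$$
Let $\pi_0$ be the history encoded by the empty word. Then $\Pr[\pi(P)\ne\pi_0]\le\Pr[M\ge1]\le\mathbb EM$. This proves both inequalities.

If the developer is $\alpha$-optimizing, let $H$ be the model released by $\pi(P)$. It has excess loss at most $\alpha$, and $I(H;P)\le\operatorname{Ent}(\pi(P))$. Hence $\Gamma(\alpha)\le8k\ln(4T)$. ∎

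### A.4 Proof of Theorem 3

*Proof.* The set $\mathcal L\subseteq\mathcal H$ of released models satisfies $\ln|\mathcal L|\le T\ln m\le\rho^r$. The developer is also $\alpha$-optimizing relative to $\mathcal L$. By Theorem 2, the information ratio of $\mathcal L$ at accuracy $\alpha$ is at most $8k\ln(4T)$.

Apply Theorem 1 to $\mathcal L$. With the stated number of examples, some rule has expected loss within $(r-1)\alpha+\gamma$ of the best model in $\mathcal L$, for every $P\in\mathcal P$. That model is within $\alpha$ of $\operatorname{opt}(P)$, because $P$ has a valid history. The minimax rule does at least as well in the worst case. ∎

### A.5 Proofs for Section 5

*Proof of Theorem 4.* The sets $\mathcal P_H$ are disjoint, since each $P$ has a valid history. By Lemma 1 with the error indicator as cost, we may fix a prior. Let $H$ be the model with $P\in\mathcal P_H$. It is a function of $P$, so
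$$R(n):=I(H;P\mid S_n)=\operatorname{Ent}(H\mid S_n),\qquad R(0)\le T\ln m .$$

Apply Lemma 2 at time $n$ with $b=\lceil16k\ln(4T)\rceil$, obtaining $n'$, $S$ and $\bar P$. Since $\mathcal P_H$ is convex, $\bar P\in\mathcal P_H$. Every history valid for $\bar P$ therefore releases $H$. Apply Theorem 2 to the law of $\bar P$ given each value of $S$, and average:
$$R(n')\le8k\ln(4T)\,I(\bar P;Z\mid S)+1\le R(n)/2+1 .$$
After $\lceil\log_2(T\ln m)\rceil$ such steps, the conditional entropy is at most $3$.

Apply Lemma 2 once more with $b=240k$, so that $I(\bar P;Z\mid S)\le1/(80k)$. Given $S$, output the model released by the history $\pi_0$ that Theorem 2 provides for the conditional law of $\bar P$. It differs from $H$ with probability at most $8k/(80k)=0.1$. ∎

*Proof of Corollary 2.* Let $\hat P=\mathbb E[P\mid D_{test}]$, which lies in $\mathcal P$. Let $H$ be the released model, and let $H'$ be the output of the rule from Theorem 3 on the same test set. Both are independent of $P$ given $D_{test}$. Hence
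$$\mathbb E\,l(H,P)=\mathbb E\,l(H,\hat P)\le\mathbb E\,l(H',\hat P)+\alpha=\mathbb E\,l(H',P)+\alpha ,$$
and Theorem 3 bounds the right side. ∎

*Proof of Corollary 3.* Run the rule on $u$ disjoint samples. By Markov's inequality, each output has excess loss at most $2(r\alpha+\gamma)$ with probability at least $1/2$. So one of them does, except with probability $\delta/2$.

By Hoeffding's inequality, the remaining examples estimate all $u$ losses to within $\gamma$, except with probability $\delta/2$. Release the output with the smallest estimate, and report that estimate. ∎

### A.6 Proofs for Section 6

An *interactive fingerprinting code* plays the following game with a pirate. The pirate secretly chooses a coalition of at most $n$ of the $U$ users. In each round, the code picks a column $c\in\{0,1\}^U$. The pirate sees the entries of the coalition members not yet accused and answers with a bit. The code may then accuse some users. A round is *inconsistent* if the answer equals no entry of $c$.

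We use the following case of the main construction of Steinke and Ullman [6].

**Lemma 3 ([6]).** *For every $n$ there is a code with $U=O(n)$ users and $\ell=O(n^2)$ rounds such that the following holds against every pirate with probability at least $0.9$. Some round is inconsistent, and at most $U/2$ users are ever accused.*

*Proof of Theorem 5.* **I. The construction.** Let $d=\lceil\log_2(20\ell/\epsilon)\rceil$ and $\mathcal Z=[U]\times(\{0,1\}^d)^\ell$. Let $\mathcal H$ contain all 0-1 loss functions, so that $\operatorname{opt}\equiv0$. Draw independent uniform keys $K_{u,j}\in\{0,1\}^d$. Let $P$ be uniform on the $U$ points $(u,K_{u,1},\dots,K_{u,\ell})$.

The developer runs the code. In round $j$, with column $c$, she draws independent uniform strings $s_0,s_1\in\{0,1\}^d$. For each unaccused user she sets $e_u=s_{c_u}\oplus K_{u,j}$. For each accused user she draws $e_u$ uniformly. Define
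$$\phi(u,x_1,\dots,x_\ell)=e_u\oplus x_j .$$

She then searches for the frequent values of $\phi$, one bit at a time. Initially only the empty prefix is alive. For each one-bit extension $w$ of a live prefix, she submits the model with loss $\mathbf 1[\phi\text{ begins with }w]$. She keeps $w$ alive if its signal $i$ satisfies $i/m\ge3\epsilon$. Let $\Lambda$ be the set of live strings of length $d$. She acts on the first of these rules that applies.

- **(a)** If more than $1/\epsilon$ prefixes of one length are alive, she stops and releases the model with loss identically $1$.
- **(b)** If $c$ is all ones and $s_1\notin\Lambda$, she stops and releases the model with loss $\mathbf 1[\phi=s_1]$.
- **(c)** Otherwise she gives the answer $\mathbf 1[s_1\in\Lambda]$ to the code and continues.

If she completes all $\ell$ rounds, she releases the model with loss identically $0$. Fixing all her random choices and padding with dummy steps gives a tree of depth $T=\lceil2\ell d/\epsilon\rceil$.

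**II. She is optimizing.** Consider a history valid for an arbitrary distribution $P'$. Live prefixes of one length define disjoint events, each of $P'$-probability at least $\epsilon$. So (a) cannot occur. If (b) occurs, some prefix of $s_1$ was reported below $3\epsilon$, and hence $P'(\phi=s_1)<5\epsilon$. In the remaining case her loss is $0$.

**III. The meter fails.** We turn the meter into a pirate whose coalition consists of the users in $D_{test}$. The pirate draws their keys and the strings $s_0,s_1$ itself. It computes $e_u$ for the unaccused coalition members from their entries of $c$, and it draws every other $e_u$ uniformly.

This reproduces the meter's view exactly, because the key $K_{u,j}$ of an unsampled user is uniform and is used only in round $j$. The pirate runs the prefix search and answers $\mathbf 1[s_1\in\Lambda]$. It ignores rule (b), and it answers $0$ from the first time that (a) applies. The real session agrees with this simulation until the developer stops.

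When $c$ is all zeros, $s_1$ is independent of the prefix search. So the probability that some round has $c$ all zeros, $|\Lambda|\le1/\epsilon$ and $s_1\in\Lambda$ is at most $\ell2^{-d}/\epsilon\le0.05$. With probability at least $0.85$, this does not happen and the conclusion of Lemma 3 holds.

On that event, consider the first round that is inconsistent or triggers (a). The developer has not stopped earlier, because (b) applies only in inconsistent rounds. If (a) applies, her released model has loss $1$. Otherwise $c$ is all ones and $s_1\notin\Lambda$, so (b) applies. Every unaccused user then has $\phi=s_1$, and the loss under $P$ is at least $1/2$.

The expected excess loss is therefore at least $0.85/2>0.4$. ∎

*Proof of Theorem 6.* Let $\mathcal Z=\{0,1\}^T$ and $\mathcal H=\{H_1,\dots,H_T\}$, with $l(H_i,z)=z_i$. The developer submits all $T$ models and releases one with the smallest signal. She is $4\epsilon$-optimizing on all distributions.

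For $0<\Delta\le1/2$, let $P_i$ have independent coordinates, with mean $1/2-\Delta$ at coordinate $i$ and $1/2$ elsewhere. Its divergence from the uniform distribution is at most $4\Delta^2$. By Fano's inequality, identifying a uniformly random $i$ with probability $0.9$ from $n$ examples requires
$$4n\Delta^2\ge0.9\ln T-\ln2 .$$

With $\Delta=10v$, expected excess loss at most $v$ implies such an identification. This gives the first bound. With $\Delta=5\epsilon$, every history valid for $P_i$ releases $H_i$. The sets $\mathcal P_{H_i}=\{P_i\}$ then meet the hypothesis of Theorem 4, which gives the second bound. ∎
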